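\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde O}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\politex}{\textsc{Politex}}

\title{Minimax Regret Bound for Average-Reward MDPs\\ with Linear Action-Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of single-trajectory learning in uniformly mixing average-reward Markov decision processes (MDPs) in which the action-value function of every policy is linear in $d$ known features. Let $H$ be the mixing time. Existing $\sqrt T$ bounds for this setting grow at least as fast as $\kappa\sqrt{H^3T}$, where $\kappa\ge d$ measures how weakly a policy may excite the features. We give an algorithm whose regret is $\tO(d\sqrt{HT})$ with high probability, up to an additive term that is polylogarithmic in $T$. It needs no excitation, and a lower bound shows that the rate is optimal over finite action sets even when excitation is as strong as possible. The algorithm tests hypotheses against $\tO(d)$ replayed stretches of its trajectory, and is not computationally efficient. Under feature excitation, we also show that an efficient version of \politex{} has regret $\tO(\sqrt{\kappa H^3T})$ with high probability, which is optimal in $\kappa$ and $T$.
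\end{abstract}

\section{Introduction}

Model-free reinforcement learning (RL) approximates value functions and leaves the dynamics unmodelled. A basic question is how much this costs in data. We study it for infinite-horizon average-reward MDPs, learned from one trajectory of length $T$, when the action-value function of each policy is linear in $d$ known features and each policy mixes in about $H$ steps.

The known guarantees for this setting come from regularized policy iteration. \citet{politex} introduced \politex{} and proved $\tO(T^{3/4})$ regret, and \citet{lazic} improved its analysis to $\tO(\sqrt T)$ with high probability. This settles the exponent of $T$, but leaves the other parameters open. With linear value functions, the bound of \citet{lazic} is at least of order $H^{7/2}$ times the range of the value estimates. Their estimation error is also proportional to the number of actions and to an excitation constant $\kappa$, which is at least $d$ and can be arbitrarily large. The MDP-EXP2 algorithm of \citet{wei} achieves $\tO(\kappa\sqrt{H^3T})$, in expectation only.

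We show that the right answer is $d\sqrt{HT}$, up to logarithmic factors and for $T$ above a polynomial in $d$ and $H$. This is the optimal rate when the transition kernel itself is a linear mixture with $d$ parameters \citep{wu}. To leading order, then, nothing is lost by modelling only the action values, and in the worst case nothing is gained by assuming excitation.

The usual route to sharp bounds is variance-weighted regression of one-step backups. It is unavailable here, because a backup of an incorrect value function need not be linear. Our algorithm instead follows an optimistic hypothesis until its summed temporal-difference (TD) error refutes it, which costs about $\sqrt{HT}$. It then replays old data to turn the refutation into a linear constraint on all other hypotheses, so that only $\tO(d)$ refutations can occur. The difficulty is to keep the noise in all of these constraints \emph{together} at the level $\sqrt{HT}$. Two ideas achieve this. The constraints are built from orthogonal combinations of the data, so the main noise term is paid for only once. The remaining noise is made small by short experiments, which refute one of any two hypotheses that disagree substantially.

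To summarize, we contribute (1) a high-probability regret bound of $\tO(d\sqrt{HT}+d^8H^{14})$ under a subset of the assumptions of \citet{lazic}, (2) a bound of $\tO(\sqrt{\kappa H^3T})$ for an efficient algorithm under all of their assumptions, and (3) a lower bound that matches the leading term of (1). We do not obtain the optimal rate and computational efficiency at the same time.

\section{Setting and Notation}

An MDP consists of finite sets of states $\cX$ and actions $\cA$, an unknown reward function $r:\cX\times\cA\to[0,1]$ and an unknown transition kernel $P$. None of our bounds depends on $|\cX|$. A policy $\pi$ maps states to distributions over actions. For $f:\cX\to\R$ and $Q:\cX\times\cA\to\R$, write
\[
Pf(x,a)=\sum_{x'}P(x'|x,a)f(x'),\qquad Q(x,\pi)=\sum_a\pi(a|x)Q(x,a),\qquad P_\pi f(x)=Pf(x,\pi).
\]
Let $\spn(f)=\max f-\min f$, and let $\mu(f)$ be the mean of $f$ under a distribution $\mu$.

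\begin{assumption}[Uniform mixing]\label{ass:mix}
There is a known $\gamma<1$ such that any two rows $P(\cdot|x,a)$ and $P(\cdot|x',a')$ are within total variation distance $\gamma$. We set $H=1/(1-\gamma)$.
\end{assumption}

This is the mixing assumption of \citet{lazic}, because the ergodicity coefficient of a stochastic matrix is the largest total variation distance between its rows. It gives $\spn(Pf)\le\gamma\spn(f)$. Each policy therefore has a unique stationary state distribution $\mu_\pi$, and after $s$ steps of $\pi$ the law of the state is within $\gamma^s$ of $\mu_\pi$. The \emph{bias} of $g:\cX\to\R$ under $\pi$ is $B_\pi g=\sum_{s\ge0}(P_\pi^sg-\mu_\pi(g))$. It is continuous in $\pi$, has mean zero under $\mu_\pi$, and satisfies
\begin{equation}\label{eq:poisson}
B_\pi g=g-\mu_\pi(g)+P_\pi B_\pi g,\qquad \|B_\pi g\|_\infty\le\spn(B_\pi g)\le H\spn(g).
\end{equation}
The equation in \eqref{eq:poisson} determines $B_\pi g$ up to a constant.

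The average reward and the value functions of $\pi$ are
\[
J_\pi=\mu_\pi(r(\cdot,\pi)),\qquad V_\pi=B_\pi r(\cdot,\pi),\qquad Q_\pi=r-J_\pi+PV_\pi .
\]
We have $V_\pi=Q_\pi(\cdot,\pi)$ and $\|Q_\pi\|_\infty\le\spn(Q_\pi)\le1+\gamma H=H$. There is a deterministic optimal policy $\pi_*$ whose values $J_*,V_*,Q_*$ satisfy $V_*=\max_aQ_*(\cdot,a)$ \citep{puterman}. We write $\Delta_*(x,a)=V_*(x)-Q_*(x,a)\in[0,H]$. We let $h\in[1,H]$ be a known upper bound on $\spn(V_*)$; the choice $h=H$ is always valid.

\begin{assumption}[Linear value functions]\label{ass:lin}
There is a known map $\phi:\cX\times\cA\to\R^d$ such that, for every policy $\pi$, the function $Q_\pi$ lies in the span $\cL$ of the coordinates of $\phi$ and the constant function.
\end{assumption}

At step $t$ the learner sees $x_t$, plays $a_t$, receives $r_t=r(x_t,a_t)$ and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$. There are no resets. The regret is
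\[
R_T=\sum_{t=1}^T(J_*-r_t).
\]
Throughout, $T\ge3$, $\delta\in(0,1/2)$ and $\iota=\log(T/\delta)$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Related Work}

\textbf{Regret bounds for average-reward MDPs.}
\politex{} \citep{politex} runs mirror descent in each state, following \citet{evendar}. Its rate was improved to $T^{2/3}$ by \citet{hao} and to $\sqrt T$ by \citet{wei} and \citet{lazic}. All of these assume that every policy excites the features; \citet{eepolitex} assume a single exploratory policy and obtain a slower rate. \citet{arda} recently gave a sample complexity scaling as $dH^3$ for policy mirror descent with a linear critic, which corresponds to the power of $H$ in our Theorem~\ref{thm:politex}. Optimal rates are known for tabular MDPs \citep{jaksch,zhangji} and for linear mixture MDPs \citep{wu,chae}. For linear MDPs, whose rewards and transitions are linear in $\phi$, \citet{wei} obtain $\tO(h\sqrt{d^3T})$ with an inefficient optimistic algorithm, and \citet{hong} obtain $\sqrt T$ regret efficiently. These results for structured transitions do not need mixing, but they do not apply under Assumption~\ref{ass:lin} alone.

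\textbf{Linear action-value functions.}
In episodic MDPs with horizon $H$, \citet{weisz} showed that the analogue of Assumption~\ref{ass:lin} allows an $\epsilon$-optimal policy to be learned online from $\tO(d^7H^{11}/\epsilon^2)$ samples, by an inefficient algorithm. \citet{mhammedi} gave an oracle-efficient method, and \citet{ke} an efficient one for deterministic transitions. We borrow two ideas from \citet{weisz}: functions supported on states where the action matters have linear backups, and an observed failure of linearity is informative about the parameters. Lemma~\ref{lem:structure} is an average-reward version of the first.

\textbf{Tools.}
Eliminating optimistic hypotheses by their average Bellman error is due to \citet{jiang}. We count eliminations with the determinant argument of linear bandits \citep{oful}. Our orthogonal combinations are a ridge version of the recursive residuals of \citet{brown}. Telescoping the variance of $V_*$ along a trajectory is standard; see, e.g., \citet{zhangji} and \citet{wu}.

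\section{Algorithm}\label{sec:alg}

The parameters are as follows, where $C_1,C_2\ge1$ are sufficiently large absolute constants:
\begin{gather*}
K=\lceil21(d+3)\iota\rceil,\qquad b=\lceil3H\iota\rceil,\qquad \varepsilon=\frac1{K^2H^2b},\\
m_0=\Big\lceil\frac{C_2K^2H^6b}{\varepsilon^2}\Big\rceil,\qquad m=Km_0,\qquad \beta=\sqrt{C_1hT\iota},\qquad \beta'=\frac{m\varepsilon}{12}.
\end{gather*}
Note that $\gamma^b\le(\delta/T)^3$ and $m\ge C_2K^7H^{10}b^3$. Constants denoted by $C$ never depend on $C_1$ or $C_2$. We let $\pi_0$ be the uniformly random policy.

\textbf{Hypotheses.}
We first pass to a basis $\varphi$ of $\cL$, with at most $d+1$ coordinates, such that
\begin{equation}\label{eq:basis}
\|\varphi(x,a)\|_\infty\le1\quad\text{for all }(x,a),\qquad \|w\|_\infty\le\max_{x,a}|\varphi(x,a)^\top w|\quad\text{for all }w.
\end{equation}
To obtain it, take any basis and choose $\dim\cL$ state-action pairs whose feature vectors have the largest absolute determinant \citep{awerbuch}. Let $\varphi_j\in\cL$ equal $1$ at the $j$th pair and $0$ at the other chosen pairs. The first property follows from Cramer's rule. The second holds because $w$ lists the values of $\varphi^\top w$ at the chosen pairs.

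A \emph{hypothesis} is a pair $\theta=(J,w)$. It defines $Q_\theta=\varphi^\top w$, $V_\theta=\max_aQ_\theta(\cdot,a)$, the gaps $\Delta_\theta=V_\theta-Q_\theta$, and a deterministic greedy policy $\pi_\theta$. Its TD errors, for a given target policy and for its own greedy policy, are
\[
e_t(\theta;\pi)=r_t-J+Q_\theta(x_{t+1},\pi)-Q_\theta(x_t,a_t),\qquad e_t(\theta)=e_t(\theta;\pi_\theta).
\]
The first is affine in $\theta$, while the second is not. The algorithm searches the grid $\Theta$ of hypotheses whose coordinates are multiples of $T^{-3}$ and which satisfy $J\in[0,1]$ and $\|Q_\theta\|_\infty\le2H$. The true hypothesis is $\theta_*=(J_*,w_*)$, where $\varphi^\top w_*=Q_*$. We let $\theta^\circ$ be its coordinatewise rounding to the nearest multiple of $T^{-3}$.

\textbf{Replay buffers.}
A \emph{buffer} has a radius $\bar\beta\ge1$ and holds a list of \emph{records} $(z^k,\theta_k)$, $k=1,2,\dots$. Here $\theta_k\in\Theta$, and $z^k$ assigns a weight $z^k_t\in[-2H,2H]$ to each time step. Different records use disjoint sets of steps. Define
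\[
\psi_t=\big(1,\ \varphi(x_t,a_t)-\varphi(x_{t+1},\pi_0)\big),\qquad X_k=\sum_tz_t^k\psi_t,\qquad \Lambda_k=T^{-2}I+\sum_{i<k}X_iX_i^\top .
\]
Record $k$ is \emph{novel} if $X_k^\top\Lambda_k^{-1}X_k>1$, and then we set $\alpha^k=0$. Otherwise we set
\[
\alpha^k_i=-X_i^\top\Lambda_k^{-1}X_k\ \ (i<k),\qquad \alpha^k_k=1,\qquad\alpha_i^k=0\ \ (i>k),
\]
so that $\sum_i\alpha_i^kX_i$ nearly vanishes. Each record contributes two tests:
\[
Y_k(\theta)=\sum_tz_t^ke_t(\theta),\qquad L_k(\theta)=\sum_{i\le k}\alpha_i^k\sum_tz_t^i\,e_t(\theta;\pi_{\theta_k}).
\]
The test $L_k$ replays the records with the target policy frozen at $\pi_{\theta_k}$, and is therefore affine in $\theta$. The buffer \emph{accepts} $\theta$ if $\sum_k\big(Y_k(\theta)^2+L_k(\theta)^2\big)\le\bar\beta^2$.

\textbf{Probes and duels.}
A \emph{$\pi$-probe} follows $\pi$ for $b$ steps, then follows $\pi_0$ for a number of steps drawn uniformly from $\{0,\dots,b-1\}$, and returns the state reached. Given the past, the law of this state is within $\gamma^b$ of
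\[
\rho_\pi=\frac1b\sum_{s<b}\mu_\pi P_{\pi_0}^s .
\]
A \emph{trial of $\theta$ against $\theta'$} performs a $\pi$-probe and then follows $\pi_\theta$ for three blocks of $b$ steps. Let $y_0$ be the probed state, let $y_j$ be the state after block $j$, and let $D=V_\theta-V_{\theta'}$. The steps of the probe get weight $0$. The steps of the three blocks get the weights
\[
1,\qquad 2H,\qquad 2H\operatorname{sign}\big(D(y_2)-D(y_1)\big),
\]
respectively, with $\operatorname{sign}(0)=0$. The procedure $\textsc{Duel}(\theta,\theta',\pi)$ repeats the following $m$ times: a trial of $\theta$ against $\theta'$, and then a trial of $\theta'$ against $\theta$ with its weights negated. It returns the resulting weights $z$. Each weight is determined before the corresponding transition.

\begin{algorithm}[t]
\caption{Optimistic elimination with replay}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} empty buffers $\cR$ of radius $\beta$ and $\cR'$ of radius $\beta'$
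\FOR{rounds $1,2,\dots$, stopping as soon as $T$ steps have been taken}
\STATE Let $\cC\subseteq\Theta$ be the set accepted by both buffers (if it is empty, act arbitrarily from now on)
\STATE Choose $\theta=(J,w)\in\cC$ with the largest $J$
\STATE \emph{Audit:} draw $m_0$ $\pi$-probes for each $\pi\in\{\pi_\theta\}\cup\{\pi_{\theta_i}:(z^i,\theta_i)\in\cR\}$
\IF{for some such $\pi$ and some $\theta'\in\cC$, the average of $\Delta_{\theta'}(\cdot,\pi_\theta)$ over the $\pi$-probes exceeds $2\varepsilon$}
\STATE $z\gets\textsc{Duel}(\theta,\theta',\pi)$
\STATE Append $(z,\tilde\theta)$ to $\cR'$, where $\tilde\theta\in\{\theta,\theta'\}$ maximizes $|\sum_tz_te_t(\tilde\theta)|$
\ELSE
\STATE \emph{Run:} follow $\pi_\theta$ until the sum of $e_t(\theta)$ over this run is at most $-3\beta$
\STATE Append $(z,\theta)$ to $\cR$, where $z$ is the indicator of the steps of this run
\ENDIF
\ENDFOR
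\end{algorithmic}
\end{algorithm}

The full method is Algorithm~\ref{alg:main}. Section~\ref{sec:regret} bounds its regret, and Section~\ref{sec:linear} supplies the step that uses linearity for all policies. Section~\ref{sec:efficient} treats \politex{}, and Section~\ref{sec:lower} gives the lower bound.

\section{Regret Analysis}\label{sec:regret}

The analysis rests on three lemmas. All three assume $T\ge m$, which also ensures that $\theta^\circ\in\Theta$.

Call a buffer \emph{proper} if, for each $k$, the first $k-1$ records accept $\theta_k$ and $|Y_k(\theta_k)|\ge3\bar\beta$. In words, each record refutes a hypothesis that was still alive.

\begin{lemma}[Few refutations]\label{lem:count}
A proper buffer has at most $K$ records.
\end{lemma}

The proof is in Appendix~\ref{app:count}. To describe the noise in the tests, define for $F:\cX\to\R$ and $\theta\in\Theta$
\[
\xi_t(F)=F(x_{t+1})-PF(x_t,a_t),\qquad \Xi_k(F)=\sum_tz^k_t\xi_t(F),\qquad g_\theta=\Delta_*(\cdot,\pi_\theta),\qquad U_\theta=B_{\pi_0}g_\theta .
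\]
By \eqref{eq:poisson}, $\|U_\theta\|_\infty\le\spn(U_\theta)\le H^2$. Call a buffer \emph{quiet} if
\begin{equation}\label{eq:quiet}
\sum_i\Xi_i(V_*)^2\le\frac{\bar\beta^2}{100}\qquad\text{and}\qquad\sum_k\sum_{i\le k}\Xi_i(U_{\theta_k})^2\le\frac{\bar\beta^2}{100}.
\end{equation}

\begin{lemma}[The truth survives]\label{lem:truth}
A quiet buffer with at most $K$ records accepts $\theta^\circ$.
\end{lemma}

We prove this in Section~\ref{sec:linear}. The second sum in \eqref{eq:quiet} is the reason for the audit. It has about $K^2$ terms and involves functions of span up to $H^2$, so we can make it as small as $hT$ only if $g_{\theta_k}$ is small near the data.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, the following hold throughout the interaction.
\begin{enumerate}
\item[(i)] Each average computed in an audit is within $\varepsilon$ of $\rho_\pi(\Delta_{\theta'}(\cdot,\pi_\theta))$.
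\item[(ii)] Each completed duel with $\rho_\pi(\Delta_{\theta'}(\cdot,\pi_\theta))\ge\varepsilon$ has $\sum_tz_t(e_t(\theta)-e_t(\theta'))\le-6\beta'$.
\item[(iii)] If $\cR'$ has at most $K$ records, then it is quiet.
\item[(iv)] If $\cR$ has at most $K$ records and $\rho_{\pi_{\theta_i}}(g_{\theta_k})\le4\varepsilon$ for all of its records $i\le k$, then it is quiet.
\end{enumerate}
\end{lemma}

The proof is in Appendices~\ref{app:duel} and~\ref{app:conc}. We can now state the main result.

\begin{theorem}[Minimax regret]\label{thm:main}
Under Assumptions~\ref{ass:mix} and~\ref{ass:lin}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
R_T\le C\,d\sqrt{hT}\,\iota^{3/2}+C\,d^8H^{14}\iota^{12}.
\]
In particular, with $h=H$ the leading term is $\tO\big(d\sqrt{T/(1-\gamma)}\big)$.
\end{theorem}

\begin{proof}
If $T<m$, then $R_T\le m$ is covered by the second term. So assume $T\ge m$, and work on the event of Lemma~\ref{lem:conc}. We show by induction that at the start of each round both buffers are proper, and that
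\begin{equation}\label{eq:audited}
\rho_{\pi_{\theta_i}}(g_{\theta_k})\le4\varepsilon\qquad\text{for all records $i\le k$ of }\cR .
\end{equation}
This is vacuous in the first round. Suppose it holds at the start of some round. By Lemma~\ref{lem:count}, each buffer has at most $K$ records. By (iii) and (iv), both are quiet. Hence $\theta^\circ\in\cC$ by Lemma~\ref{lem:truth}.

If the round ends with a duel, then $\rho_\pi(\Delta_{\theta'}(\cdot,\pi_\theta))\ge\varepsilon$ by (i). By (ii), $|\sum_tz_te_t(\tilde\theta)|\ge3\beta'$. Since $\tilde\theta\in\cC$, the buffer $\cR'$ stays proper.

If the round ends with a run, then $\cR$ stays proper by the stopping rule. The audit was passed against $\theta'=\theta^\circ$, so (i) gives $\rho_\pi(\Delta_{\theta^\circ}(\cdot,\pi_\theta))\le3\varepsilon$ for every audited $\pi$. Since $\|\Delta_{\theta^\circ}-\Delta_*\|_\infty\le2(d+1)T^{-3}\le\varepsilon$, the new record satisfies \eqref{eq:audited}. This completes the induction.

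Every completed round adds a record. There are thus at most $2K+1$ rounds and at most $K+1$ runs, counting an unfinished one.

\textbf{Regret of the runs.}
Consider a run of $\theta=(J,w)$ on steps $s,\dots,s'$. Since $\theta^\circ\in\cC$, we have $J\ge J_*-T^{-3}$. The actions are greedy for $Q_\theta$, so
\[
\sum_{t=s}^{s'}(J-r_t)=-\sum_{t=s}^{s'}e_t(\theta)+V_\theta(x_{s'+1})-V_\theta(x_s)\le(3\beta+5H)+4H,
\]
by the stopping rule and $|e_t(\theta)|\le5H$. All runs together contribute at most $(K+1)(3\beta+9H)+1$.

\textbf{Regret of the audits and duels.}
In one round these take at most $2b(K+1)m_0+10bm\le14bm$ steps, each with regret at most $1$. In total they contribute at most $CKbm\le CC_2K^8H^{10}b^4$. Substituting the values of $K$, $b$ and $\beta$, and absorbing the fixed $C_1$ and $C_2$ into the final constant, proves the theorem.
\end{proof}

\section{Linear Value Functions}\label{sec:linear}

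The true hypothesis passes the tests $Y_k$ because $e_t(\theta_*)=\xi_t(V_*)$ is pure noise. The tests $L_k$ evaluate it with the wrong target policy, which adds a systematic error $g_{\theta_k}(x_{t+1})$. We now show that this error is linear in $\psi_t$ up to noise, so that the weights $\alpha^k$ cancel it.

\begin{lemma}\label{lem:structure}
If $g:\cX\to\R$ vanishes at every state $x$ at which $Q_*(x,\cdot)$ is constant, then $PB_{\pi_0}g\in\cL$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat the indicator $g=\mathbf 1_y$ of a state $y$ with $Q_*(y,a_1)\ne Q_*(y,a_2)$ for some actions $a_1,a_2$.

First let $\pi$ be any policy for which $Q_\pi(y,\cdot)$ is not constant. Pick $a$ with $c=Q_\pi(y,a)-V_\pi(y)\ne0$. Let $\pi^s$ agree with $\pi$, except that at $y$ it plays $a$ with probability $s$ and follows $\pi$ otherwise. Then $Q_\pi(\cdot,\pi^s)-V_\pi=sc\mathbf 1_y$. The performance difference identity \eqref{eq:pdl} of Appendix~\ref{app:prelim} gives
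\[
Q_{\pi^s}-Q_\pi=sc\,PB_{\pi^s}\mathbf 1_y+\text{constant}.
\]
By Assumption~\ref{ass:lin}, $PB_{\pi^s}\mathbf 1_y\in\cL$ for $s\in(0,1]$. Since $\cL$ is closed, letting $s\to0$ gives $PB_\pi\mathbf 1_y\in\cL$.

Now let $\pi_s=(1-s)\pi_0+s\pi_*$. The pair $(J_{\pi_s},V_{\pi_s}-V_{\pi_s}(y))$ is the unique solution of the square linear system $J+V=r(\cdot,\pi_s)+P_{\pi_s}V$, $V(y)=0$, whose coefficients are affine in $s$. So $Q_{\pi_s}(y,a_1)-Q_{\pi_s}(y,a_2)$ is a rational function of $s$. It is nonzero at $s=1$, and hence has finitely many zeros. For all other $s\in[0,1]$, the previous paragraph gives $PB_{\pi_s}\mathbf 1_y\in\cL$. Letting $s\to0$ finishes the proof.
\end{proof}

The lemma applies to $g_\theta$, so $PU_\theta=\varphi^\top w'$ for some $w'$. By \eqref{eq:basis}, $\|w'\|_\infty\le H^2$. Put $v_\theta=(\mu_{\pi_0}(g_\theta),w')$. By \eqref{eq:poisson},
\[
g_\theta(x_{t+1})=\mu_{\pi_0}(g_\theta)+U_\theta(x_{t+1})-\varphi(x_{t+1},\pi_0)^\top w'=\xi_t(U_\theta)+\psi_t^\top v_\theta .
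\]
Since $e_t(\theta_*;\pi_\theta)=\xi_t(V_*)-g_\theta(x_{t+1})$, we obtain
\begin{equation}\label{eq:key}
e_t(\theta_*;\pi_\theta)=\xi_t(V_*)-\xi_t(U_\theta)-\psi_t^\top v_\theta,\qquad\|v_\theta\|_2\le\sqrt K H^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:truth}]
For a record $k$ that is not novel, let $u_k=T^{-1}\Lambda_k^{-1}X_k$. Using $\sum_{i<k}X_iX_i^\top=\Lambda_k-T^{-2}I$, we get
\begin{equation}\label{eq:alpha}
\sum_i\alpha_i^kX_i=T^{-1}u_k,\qquad \sum_{i<k}(\alpha_i^k)^2+\|u_k\|_2^2=X_k^\top\Lambda_k^{-1}X_k\le1 .
\end{equation}
For two such records $j<k$,
\[
\langle\alpha^j,\alpha^k\rangle=-\Big(\sum_{i\le j}\alpha^j_iX_i\Big)^\top\Lambda_k^{-1}X_k=-u_j^\top u_k .
\]
The concatenated vectors $(\alpha^k,u_k)$ are therefore orthogonal, with squared norms at most $2$. Novel records have $\alpha^k=0$. Applying Bessel's inequality to $(y,0)$ gives
\begin{equation}\label{eq:bessel}
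\sum_k\langle\alpha^k,y\rangle^2\le2\|y\|_2^2\qquad\text{for every vector }y .
\end{equation}

We have $Y_k(\theta_*)=\Xi_k(V_*)$, and \eqref{eq:key} gives
\[
L_k(\theta_*)=\sum_i\alpha_i^k\,\Xi_i(V_*)-\sum_i\alpha_i^k\,\Xi_i(U_{\theta_k})-\Big(\sum_i\alpha_i^kX_i\Big)^\top v_{\theta_k}.
\]
View the three terms as vectors indexed by $k$. The first has norm at most $\sqrt2\bar\beta/10$, by \eqref{eq:bessel} and \eqref{eq:quiet}. The second obeys the same bound, by Cauchy--Schwarz, $\|\alpha^k\|_2^2\le2$ and \eqref{eq:quiet}. The third has norm at most $KH^2/T\le1/10$, by \eqref{eq:alpha}.

Replacing $\theta_*$ by $\theta^\circ$ changes each TD error by at most $(2d+3)T^{-3}\le KT^{-3}$. Since $|\alpha_i^k|\le1$ and the records use disjoint steps, each test changes by at most $2HKT^{-2}$. The vector of all (at most $2K$) tests thus changes by at most $1/10$ in norm. Its norm at $\theta^\circ$ is at most $(1+2\sqrt2)\bar\beta/10+1/5\le\bar\beta$.
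\end{proof}

\section{An Efficient Algorithm under Feature Excitation}\label{sec:efficient}

Algorithm~\ref{alg:main} searches a grid of $T^{O(d)}$ points, and its preprocessing reads the whole feature table. When computation matters, \politex{} itself can be analyzed more sharply under the remaining assumption of \citet{lazic}.

\begin{assumption}[Feature excitation]\label{ass:exc}
We have $\|\phi(x,a)\|_2\le C_\Phi$ for all $(x,a)$. For every policy $\pi$, $Q_\pi=\phi^\top w_\pi$ for some $w_\pi$, and $\E_{(x,a)\sim\mu_\pi\otimes\pi}[\phi\phi^\top]\succeq\sigma^2I$. The constants are known, and we set $\kappa=C_\Phi^2/\sigma^2$.
\end{assumption}

Taking traces shows that $\kappa\ge d$. Keep $b=\lceil3H\iota\rceil$, and set
\[
n=\lceil24\kappa\iota\rceil,\qquad\tau=3nb,\qquad N=\lfloor T/\tau\rfloor,\qquad \ell=\log(4|\cA|/\delta),\qquad\eta=b^{-1}\sqrt{\ell/N}.
\]
There are $N$ phases of length $\tau$, and any remaining steps are played arbitrarily. Phase $k$ follows
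\[
\pi_k(a|x)\propto\exp\Big(\eta\sum_{i<k}\phi(x,a)^\top\widehat w_i\Big)
\]
and consists of $n$ blocks of $3b$ steps. If $t$ is step number $b+1$ of block $j$, we record
\[
\phi_j=\phi(x_t,a_t),\qquad G_j=\sum_{s=0}^{b-1}(r_{t+s}-r_{t+b+s}).
\]
The subtraction removes the need to estimate $J_{\pi_k}$. Let $\widehat\Sigma=\sum_j\phi_j\phi_j^\top$. We set $\widehat w_k=\widehat\Sigma^{-1}\sum_j\phi_jG_j$ if $\widehat\Sigma\succeq(n\sigma^2/2)I$, and $\widehat w_k=0$ otherwise. The amortized cost is $O(d|\cA|+d^2)$ arithmetic operations per step.

\begin{theorem}[Regret of \politex]\label{thm:politex}
Under Assumptions~\ref{ass:mix} and~\ref{ass:exc}, with probability at least $1-\delta$, this version of \politex{} satisfies
\[
R_T\le C\iota^2\sqrt{\kappa H^3T\log(4|\cA|/\delta)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:politex}. The bound holds for every $T$, with no additive term. Compared with \citet{lazic}, it lowers the powers of $H$ and $\kappa$, is logarithmic in $|\cA|$, and does not involve $\mu_{\pi_*}$ or a bound on the estimates. Compared with \citet{wei}, it saves a factor $\sqrt\kappa$ and holds with high probability.

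\section{Lower Bound}\label{sec:lower}

Excitation gives the learner free information about every feature direction, so lower bounds for linear MDPs do not automatically apply under it. We adapt the two-state construction of \citet{wu} by adding states in which the action is overridden at random. We also split the coordinates among contexts, as is common for contextual bandits \citep{chu}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$, $|\cA|\ge2$, $H\ge2$ and $T\ge d^2H$. For every learner there is an ergodic MDP with at most $d$ features that satisfies Assumptions~\ref{ass:mix}, \ref{ass:lin} and~\ref{ass:exc} with $\kappa=6d$, and in which
\[
\E[R_T]\ge\frac1{200}\sqrt{d\,\min\{d,\log_2|\cA|\}\,HT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorem~\ref{thm:main} does not depend on $|\cA|$. Taking $|\cA|=2^d$ thus shows that the minimax regret over finite action sets is $\widetilde\Theta(d\sqrt{HT})$ once $T\ge\widetilde\Omega(d^{14}H^{27})$, with or without excitation. Theorem~\ref{thm:lower} also shows that Theorem~\ref{thm:politex} is optimal in $\kappa$ and $T$, up to logarithms.

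\section{Discussion}

We have identified the minimax regret rate in the setting of \politex{}. The upper bound uses only uniform mixing and linearity of the action values, and its leading term depends on the dynamics only through the span of $V_*$.

Three questions remain open. First, our efficient bound is a factor $H\sqrt{\kappa/d}$ above the lower bound, and we do not know whether a polynomial-time algorithm can close this gap. Second, the additive term in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. Third, as in linear bandits, the matching lower bound uses exponentially many actions. For small action sets, Theorems~\ref{thm:main} and~\ref{thm:lower} agree in $H$ and $T$ but differ by a factor $\sqrt{d/\log|\cA|}$.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful} Y. Abbasi-Yadkori, D. P\'al, and Cs. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
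\bibitem[Abbasi-Yadkori et~al.(2019a)]{politex} Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazi\'c, Cs. Szepesv\'ari, and G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. \emph{ICML}, 2019.
\bibitem[Abbasi-Yadkori et~al.(2019b)]{eepolitex} Y. Abbasi-Yadkori, N. Lazi\'c, Cs. Szepesv\'ari, and G. Weisz. Exploration-enhanced POLITEX. arXiv:1908.10479, 2019.
\bibitem[Arda and Eryilmaz(2026)]{arda} E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem[Brown et~al.(1975)]{brown} R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B}, 1975.
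\bibitem[Chae et~al.(2024)]{chae} W. Chae, K. Hong, Y. Zhang, A. Tewari, and D. Lee. Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992, 2024.
\bibitem[Chu et~al.(2011)]{chu} W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Even-Dar et~al.(2009)]{evendar} E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
\bibitem[Freedman(1975)]{freedman} D. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem[Hao et~al.(2021)]{hao} B. Hao, N. Lazi\'c, Y. Abbasi-Yadkori, P. Joulani, and Cs. Szepesv\'ari. Adaptive approximate policy iteration. \emph{AISTATS}, 2021.
\bibitem[Hong and Tewari(2025)]{hong} K. Hong and A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025.
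\bibitem[Jaksch et~al.(2010)]{jaksch} T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Jiang et~al.(2017)]{jiang} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Ke et~al.(2026)]{ke} Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
\bibitem[Lazi\'c et~al.(2021)]{lazic} N. Lazi\'c, D. Yin, Y. Abbasi-Yadkori, and Cs. Szepesv\'ari. Improved regret bound and experience replay in regularized policy iteration. arXiv:2102.12611, 2021.
\bibitem[Mhammedi(2024)]{mhammedi} Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.
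\bibitem[Puterman(1994)]{puterman} M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Wei et~al.(2021)]{wei} C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. \emph{AISTATS}, 2021.
\bibitem[Weisz et~al.(2023)]{weisz} G. Weisz, A. Gy\"orgy, and Cs. Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023.
\bibitem[Wu et~al.(2022)]{wu} Y. Wu, D. Zhou, and Q. Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. \emph{AISTATS}, 2022.
\bibitem[Zhang and Ji(2019)]{zhangji} Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. \emph{NeurIPS}, 2019.
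\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

For any two policies, the definitions give $(I-P_{\pi'})(V_{\pi'}-V_\pi)=Q_\pi(\cdot,\pi')-V_\pi-(J_{\pi'}-J_\pi)$. Averaging under $\mu_{\pi'}$ and then using \eqref{eq:poisson} yields the standard performance difference identities
\begin{equation}\label{eq:pdl}
J_{\pi'}-J_\pi=\mu_{\pi'}\big(Q_\pi(\cdot,\pi')-V_\pi\big),\qquad V_{\pi'}-V_\pi=B_{\pi'}\big(Q_\pi(\cdot,\pi')-V_\pi\big)+\text{constant}.
\end{equation}

Besides the Azuma--Hoeffding inequality, we use two concentration results.

\begin{lemma}[\citealp{freedman}]\label{lem:freedman}
Let $S$ be a sum of at most $T$ martingale differences, each bounded in absolute value by $R$, and let $v$ be the sum of their conditional variances. For $a,v_0>0$,
\[
\Pr(|S|\ge a,\ v\le v_0)\le2\exp\big(-a^2/(2v_0+2Ra)\big).
\]
\end{lemma}

A union bound over $v_0\in\{R^2,2R^2,\dots,TR^2\}$ shows that, with probability at least $1-\delta'$, we have $S^2\le C(Lv+L^2R^2)$, where $L=\log(T/\delta')$.

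\begin{lemma}[Matrix Chernoff bound, \citealp{tropp}]\label{lem:chernoff}
Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with $\E S\succeq\lambda I$. Then $\Pr(\lambda_{\min}(S)\le\lambda/2)\le d\,e^{-\lambda/(8R)}$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Write $L_k(\theta)=c_k^\top\bar\theta$, where $\bar\theta=(1,J,w)$, and let $\Gamma_k=T^{-2}I+\sum_{i<k}c_ic_i^\top$. We claim that each record at least doubles $\det\Lambda_k\cdot\det\Gamma_k$. Neither factor ever decreases.

If record $k$ is novel, then $\det\Lambda_{k+1}=(1+X_k^\top\Lambda_k^{-1}X_k)\det\Lambda_k\ge2\det\Lambda_k$.

Otherwise, $L_k(\theta_k)=Y_k(\theta_k)+\sum_{i<k}\alpha_i^kY_i(\theta_k)$. The earlier records accept $\theta_k$, so \eqref{eq:alpha} and Cauchy--Schwarz give $|L_k(\theta_k)|\ge3\bar\beta-\bar\beta=2\bar\beta$. Acceptance also gives
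\[
\bar\theta_k^\top\Gamma_k\bar\theta_k\le4(d+3)H^2T^{-2}+\bar\beta^2\le2\bar\beta^2 .
\]
Hence $4\bar\beta^2\le(c_k^\top\bar\theta_k)^2\le2\bar\beta^2\,c_k^\top\Gamma_k^{-1}c_k$, and so $\det\Gamma_{k+1}\ge3\det\Gamma_k$. This proves the claim.

The records use disjoint nonempty sets of steps, so there are at most $T$ of them. All entries of $X_k$ and $c_k$ are at most $4HT$ in absolute value. Both matrices have dimension at most $d+3$, and their eigenvalues stay between $T^{-2}$ and $T^{-2}+16(d+3)H^2T^3\le T^5$. The number of records is therefore at most $14(d+3)\log_2T\le K$. \qed

\section{Bounding the Mean of a Duel}\label{app:duel}

Under uniform mixing, the optimality equation has only one solution up to a constant. The next lemma is a quantitative form of this fact, in which the weights of a duel serve as the witness.

\begin{lemma}\label{lem:duel}
Let $\theta,\theta'\in\Theta$, and let $Z$ be the sum of $z_t(e_t(\theta)-e_t(\theta'))$ over one repetition of $\textsc{Duel}(\theta,\theta',\pi)$. Then $|Z|\le108bH^2$ and, conditionally on the history before this repetition,
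\[
\E[Z]\le-\rho_\pi\big(\Delta_{\theta'}(\cdot,\pi_\theta)\big)+CbH^2\gamma^b .
\]
\end{lemma}

\begin{proof}
A repetition has $6b$ weighted steps, with $|z_t|\le2H$ and $|e_t(\theta)-e_t(\theta')|\le9H$. This gives the first claim.

Let $D=V_\theta-V_{\theta'}$, $\zeta=b(J-J')$, $\mu=\mu_{\pi_\theta}$ and $\mu'=\mu_{\pi_{\theta'}}$. Consider the trial of $\theta$ against $\theta'$. While $\pi_\theta$ is followed, $\Delta_\theta(x_t,a_t)=0$, so
\[
e_t(\theta)-e_t(\theta')=D(x_{t+1})-D(x_t)-\Delta_{\theta'}(x_t,a_t)-(J-J').
\]
Let $S_j\ge0$ be the sum of $\Delta_{\theta'}(x_t,a_t)$ over block $j$, and let $\varsigma=\operatorname{sign}(D(y_2)-D(y_1))$. The trial contributes
\begin{align*}
Z_1={}&\big[D(y_1)-D(y_0)-S_1-\zeta\big]+2H\big[D(y_2)-D(y_1)-S_2-\zeta\big]\\
&+2H\varsigma\big[D(y_3)-D(y_2)-S_3-\zeta\big].
\end{align*}
We use $S_1\ge\Delta_{\theta'}(y_0,\pi_\theta)$ and $-S_2-\varsigma S_3\le S_3-S_2$. Every state in blocks $2$ and $3$ has law within $\gamma^b$ of $\mu$, so $\E[S_3-S_2]\le8bH\gamma^b$.

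All remaining terms are functions of $(y_0,y_1,y_2,y_3)$ bounded by $CbH^2$. The law of this tuple is within $4\gamma^b$ of $\rho_\pi\otimes\mu\otimes\mu\otimes\mu$. Under the product law, $\varsigma$ has mean zero and is independent of $y_3$. Moreover, by symmetry and Jensen's inequality,
\[
\E[\varsigma D(y_2)]=\tfrac12\E|D(y_2)-D(y_1)|\ge\tfrac12M,\qquad\text{where }M=\mu\big(|D-\mu(D)|\big).
\]
Therefore
\[
\E[Z_1]\le\mu(D)-\rho_\pi(D)-\rho_\pi\big(\Delta_{\theta'}(\cdot,\pi_\theta)\big)-(1+2H)\zeta-HM+CbH^2\gamma^b .
\]
The weights of the second trial are negated, so its contribution $Z_2$ obeys the same bound with $\theta$ and $\theta'$ exchanged. Dropping the nonpositive gap term, and writing $M'=\mu'(|D-\mu'(D)|)$,
\[
\E[Z_2]\le-\mu'(D)+\rho_\pi(D)+(1+2H)\zeta-HM'+CbH^2\gamma^b .
\]

After adding the two bounds, it remains to show that $\mu(D)-\mu'(D)\le H(M+M')$. Both $\mu$ and $\mu'$ are mixtures of rows of $P$, so they are within total variation distance $\gamma$. The measure $\min\{\mu,\mu'\}$ thus has mass at least $1/H$. Integrating the inequality $\mu(D)-\mu'(D)\le|D(x)-\mu(D)|+|D(x)-\mu'(D)|$ against this measure gives the claim.
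\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We show that each item fails with probability at most $\delta/4$. Recall that $T\ge m\ge C_2K^7H^{10}b^3$. In particular, $|\Theta|\le(4HT^3+1)^{d+2}\le e^K$. At most $T$ batches of probes and at most $T$ duels are started. For the analysis, we let the last one continue past step $T$ if necessary.

\subsection{Bounding the errors of audits and duels}

\textbf{Item (i).}
Condition on the start of a batch of $m_0$ probes, which fixes $\pi$ and $\theta$. The function $\Delta_{\theta'}(\cdot,\pi_\theta)$ takes values in $[0,4H]$. Apply Azuma--Hoeffding with a union bound over batches and over $\theta'\in\Theta$. Every error is then at most $CH\sqrt{K/m_0}+4H\gamma^b$, which is at most $\varepsilon$ for large $C_2$.

\textbf{Item (ii).}
Condition on the start of a duel with $\rho_\pi(\Delta_{\theta'}(\cdot,\pi_\theta))\ge\varepsilon$. By Lemma~\ref{lem:duel} and $\gamma^b\le T^{-3}$, each repetition has conditional mean at most $-3\varepsilon/4$. By Azuma--Hoeffding and a union bound over duels, the total is at most $-3m\varepsilon/4+CbH^2\sqrt{m\iota}$. We have $m\varepsilon^2\ge C_2K^3H^6b$ and $b\iota\le HK^2$. For large $C_2$, the total is therefore at most $-m\varepsilon/2=-6\beta'$.

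\textbf{Item (iii).}
The weights of a duel are predictable and satisfy $\sum_tz_t^2\le24H^2bm$. Each $F\in\{V_*\}\cup\{U_\theta:\theta\in\Theta\}$ has span at most $H^2$. Azuma--Hoeffding and a union bound give $\Xi_i(F)^2\le CKH^6bm$ for all these $F$ and all duels $i$. Both sums in \eqref{eq:quiet} are then at most $CK^3H^6bm$. Since $\beta'^2\ge C_2K^3H^6bm/144$, the buffer is quiet for large $C_2$.

\subsection{Bounding the noise of the runs}

It remains to prove item (iv). Let $\V F=P(F^2)-(PF)^2$ denote the conditional variance, and let $W=\max V_*-V_*\in[0,h]$. For $\theta,\theta'\in\Theta$, define
\[
f_{\theta,\theta'}=\V U_\theta(\cdot,\pi_{\theta'})\in[0,H^4],\qquad F_{\theta,\theta'}=B_{\pi_{\theta'}}f_{\theta,\theta'},\qquad\text{so that }\spn(F_{\theta,\theta'})\le H^5 .
\]
Apply the consequence of Lemma~\ref{lem:freedman} to every interval $I\subseteq\{1,\dots,T\}$ and to each of the nonrandom functions $V_*$, $W^2$, $U_\theta$ and $F_{\theta,\theta'}$. With probability at least $1-\delta/4$, all of them satisfy
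\begin{equation}\label{eq:freed}
\Big(\sum_{t\in I}\xi_t(F)\Big)^2\le C\Big(L\sum_{t\in I}\V F(x_t,a_t)+L^2\spn(F)^2\Big),
\end{equation}
where $L=\iota$ for $F=V_*$ and $L=K$ otherwise. In particular, $|\sum_{t\in I}\xi_t(F)|\le C\spn(F)\sqrt{KT}$. Let $I_1,I_2,\dots$ be the disjoint intervals occupied by the runs.

\textbf{The first sum in \eqref{eq:quiet}.}
From $Q_*\le V_*$ we get $PW(x,a)\ge W(x)-1$, and hence $W(x)^2-(PW(x,a))^2\le2h$. Thus
\[
\V V_*(x_t,a_t)=\V W(x_t,a_t)\le W(x_{t+1})^2-W(x_t)^2-\xi_t(W^2)+2h .
\]
Summing over $t\le T$ gives $\sum_t\V V_*(x_t,a_t)\le h^2+Ch^2\sqrt{KT}+2hT\le ChT$. By \eqref{eq:freed},
\[
\sum_i\Xi_i(V_*)^2\le C(\iota hT+K\iota^2h^2)\le C\iota hT .
\]

\textbf{The second sum in \eqref{eq:quiet}.}
Fix $i\le k$. Abbreviate $\pi=\pi_{\theta_i}$, $g=g_{\theta_k}$, $U=U_{\theta_k}$, $f=f_{\theta_k,\theta_i}$ and $F=F_{\theta_k,\theta_i}$. Let $\widetilde U=\sum_{s<b}P_{\pi_0}^sg$. Then $\widetilde U\ge0$ and $\spn(U-\widetilde U)\le H^2\gamma^b$, so
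\[
0\le U-\min U\le\min\{H^2,\ \widetilde U+H^2\gamma^b\}.
\]
We have $f\le P_\pi(U-\min U)^2$. Since $\mu_\pi$ is stationary and $\mu_\pi(\widetilde U)=b\rho_\pi(g)\le4b\varepsilon$,
\[
\mu_\pi(f)\le H^2(4b\varepsilon+H^2\gamma^b)\le5H^2b\varepsilon=5/K^2 .
\]
During $I_i$ the learner follows the deterministic policy $\pi$. By \eqref{eq:poisson}, for $t\in I_i$,
\[
\V U(x_t,a_t)=f(x_t)=\mu_\pi(f)+F(x_t)-F(x_{t+1})+\xi_t(F).
\]
Summing gives $\sum_{t\in I_i}\V U(x_t,a_t)\le5|I_i|/K^2+CH^5\sqrt{KT}$. By \eqref{eq:freed},
\[
\Xi_i(U_{\theta_k})^2\le C\big(|I_i|/K+K^{3/2}H^5\sqrt T+K^2H^4\big).
\]
The sum over $i\le k\le K$ is at most $C(T+K^{7/2}H^5\sqrt T+K^4H^4)$, which is at most $CT$ because $T\ge K^7H^{10}$.

Both sums are thus at most $C\iota hT$, which is at most $\beta^2/100$ for large $C_1$. \qed

\section{Proof of Theorem~\ref{thm:politex}}\label{app:politex}

The steps outside the $N$ phases contribute at most $\min\{T,\tau\}\le\sqrt{\tau T}$, which is within the claimed bound. So assume $N\ge1$. Write $J_k,V_k,Q_k$ for the values of $\pi_k$. At a step $t$ of phase $k$, we split $J_*-r_t=(J_*-J_k)+(J_k-r_t)$.

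\textbf{One estimate.}
Let $\E_k$ denote expectation given the history before phase $k$. Given this history, the joint law of the $n$ recorded state-action pairs and returns is within $n\gamma^b$ of that of $n$ independent samples whose pairs are drawn from $\mu_{\pi_k}\otimes\pi_k$. Enlarge the probability space by a maximal coupling of the two. Let $E_k$ be the event that the samples coincide and $\widehat\Sigma\succeq(n\sigma^2/2)I$. By Lemma~\ref{lem:chernoff}, $E_k$ fails with conditional probability at most $n\gamma^b+de^{-n/(8\kappa)}\le2n(\delta/T)^3$. So $E=\bigcap_kE_k$ has probability at least $1-\delta/4$.

Fix $u=\phi(x,a)-\phi(x,a')$. If $\widehat\Sigma\succeq(n\sigma^2/2)I$, put $\lambda_j=u^\top\widehat\Sigma^{-1}\phi_j$. Then
\[
\sum_j\lambda_j^2=u^\top\widehat\Sigma^{-1}u\le\frac{8\kappa}n\le1,\qquad u^\top\widehat w_k=\sum_j\lambda_jG_j,\qquad u^\top w_{\pi_k}=\sum_j\lambda_j\phi_j^\top w_{\pi_k}.
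\]
Since $|G_j|\le b$, and $\widehat w_k=0$ in the other case, we always have
\begin{equation}\label{eq:range}
|u^\top\widehat w_k|\le\sqrt{8\kappa}\,b .
\end{equation}
Given $(x_t,a_t)$, the mean of $r_{t+s}-J_k$ under $\pi_k$ is at most $\gamma^s$ in absolute value, and these means sum to $Q_k(x_t,a_t)$. So the mean of $G_j$ given its pair is within $2H\gamma^b$ of $\phi_j^\top w_{\pi_k}$. Apply Hoeffding's lemma to the independent samples, conditionally on their pairs. Using $2H\gamma^b\sqrt n\le1/T$, we obtain
\begin{equation}\label{eq:mgf}
\E_k\big[\mathbf 1_{E_k}\exp(\eta u^\top\widehat w_k)\big]\le\exp\big(\eta u^\top w_{\pi_k}+\eta^2b^2/2+\eta/T\big).
\end{equation}

\textbf{The terms $J_*-J_k$.}
Fix $x$, let $a_*=\pi_*(x)$, and let $A_k(x)=Q_k(x,a_*)-V_k(x)$. The policy update gives
\[
\frac{\pi_k(a_*|x)}{\pi_{k+1}(a_*|x)}=\sum_a\pi_k(a|x)\exp\big(\eta(\phi(x,a)-\phi(x,a_*))^\top\widehat w_k\big).
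\]
Apply \eqref{eq:mgf} to each term, and then Hoeffding's lemma to $Q_k(x,a)$ with $a\sim\pi_k(\cdot|x)$. Since $\spn(Q_k)\le H\le b$,
\[
\E_k\Big[\mathbf 1_{E_k}\,e^{\eta A_k(x)}\frac{\pi_k(a_*|x)}{\pi_{k+1}(a_*|x)}\Big]\le\exp(\eta^2b^2+\eta/T).
\]
The product of the ratios over $k\le N$ is at least $1/|\cA|$. Therefore
\[
\E\Big[\mathbf 1_E\exp\Big(\eta\sum_kA_k(x)\Big)\Big]\le|\cA|\exp(N\eta^2b^2+N\eta/T).
\]
Average over $x\sim\mu_{\pi_*}$. By Jensen's inequality and \eqref{eq:pdl}, the same bound holds with $J_*-J_k$ in place of $A_k(x)$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\tau\sum_k(J_*-J_k)\le\tau\big(\ell/\eta+N\eta b^2+N/T\big)\le2b\sqrt{\tau T\ell}+1 .
\]

\textbf{The terms $J_k-r_t$.}
In phase $k$, $J_k-r_t-V_k(x_{t+1})+V_k(x_t)$ has mean zero given the history up to $x_t$, and is bounded by $2H$. By Azuma--Hoeffding, these terms sum to at most $CH\sqrt{T\ell}$ with probability at least $1-\delta/2$.

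The remaining terms $V_k(x_{t+1})-V_k(x_t)$ telescope within each phase. Shifting every $V_k$ to vanish at a common state shows that their total is at most $2H+\sum_{k<N}\spn(V_{k+1}-V_k)$. As the logits at $x$ move linearly from those of $\pi_k$ to those of $\pi_{k+1}$, the derivative of the action distribution has $\ell_1$ norm at most $\eta\spn(\phi(x,\cdot)^\top\widehat w_k)$. So $\|\pi_{k+1}(\cdot|x)-\pi_k(\cdot|x)\|_1\le\eta\sqrt{8\kappa}\,b$ by \eqref{eq:range}. By \eqref{eq:pdl} and \eqref{eq:poisson},
\[
\sum_{k<N}\spn(V_{k+1}-V_k)\le2NH^2\eta\sqrt{8\kappa}\,b=2H^2\sqrt{8\kappa N\ell}\le C\sqrt{H^3T\ell},
\]
where we used $\kappa N\le T/H$. Adding the bounds and using $b\sqrt\tau\le C\iota^2\sqrt{\kappa H^3}$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Construction.}
Let
\[
k=\min\{\lfloor\log_2|\cA|\rfloor,\ d-2\},\qquad q=\lfloor(d-2)/k\rfloor,\qquad \epsilon=\frac k4\sqrt{\frac q{HT}} .
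\]
Since $T\ge d^2H$, we have $\epsilon\le1/H$. Label the actions by vectors in $\{\pm1\}^k$, using every label at least once.

A state is a triple $(y,c,o)$. It consists of a bit $y\in\{\pm1\}$, a context $c\in\{1,\dots,q\}$ and a mode $o\in\{\text{free}\}\cup\{\pm1\}^k$. The effective action is $\tilde a=a$ if $o$ is free, and $\tilde a=o$ otherwise. The reward is $(1+y)/2$.

At every step, including the first, $c$ and $o$ are drawn independently of each other and of everything else. The context is uniform. The mode is free with probability $1/2$, and otherwise uniform on $\{\pm1\}^k$. We start with $y_1=-1$. For an unknown $s=(s_1,\dots,s_q)\in\{\pm1\}^{q\times k}$, the next bit has conditional mean
\[
(1-2/H)\,y_t+\epsilon u_t,\qquad\text{where }u_t=\langle\tilde a_t,s_{c_t}\rangle/k .
\]
The features are $\phi=(1,\ y,\ \mathbf e_c\otimes\tilde a/\sqrt k)\in\R^{2+qk}$, where $\mathbf e_c$ is a standard basis vector.

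\textbf{The assumptions hold.}
The mean of the next bit is at most $1-1/H$ in absolute value. Hence the MDP is ergodic, and Assumption~\ref{ass:mix} holds with $\gamma=1-1/H$. The constant function, the reward and every $Pf$ are linear in $\phi$, so every $Q_\pi$ is linear in $\phi$.

Under any stationary distribution, $y$ is independent of $(c,o)$ and has mean $\bar y$ with $|\bar y|\le\epsilon H/2\le1/2$. The states whose mode is not free already give
\[
\E[\phi\phi^\top]\succeq\frac12\operatorname{diag}\left(\begin{pmatrix}1&\bar y\\\bar y&1\end{pmatrix},\ \frac1{qk}I\right)\succeq\frac1{2d}I .
\]
Since $\|\phi\|_2^2=3$, Assumption~\ref{ass:exc} holds with $\kappa=6d$.

\textbf{Regret.}
The policy that plays $s_c$ in context $c$ shows that $J_*\ge\frac12+\frac{H\epsilon}8$. Summing the recursion for $\E y_t$ and using $y_1=-1$ gives $\frac2H\sum_{t\le T}\E y_t\le\epsilon\sum_{t\le T}\E u_t$. Therefore
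\begin{equation}\label{eq:lb}
\E[R_T]\ge\frac{H\epsilon}4\sum_{t\le T}\Big(\frac12-\E u_t\Big)=\frac{H\epsilon}{2k}\sum_{t\le T}\sum_{c,j}\Pr\big(o_t=\text{free},\ c_t=c,\ a_{t,j}\ne s_{c,j}\big).
\end{equation}

Let $s$ and $s'$ differ only in entry $(c,j)$. The relative entropy between $\pm1$ variables with means $p$ and $p'$ is at most $(p-p')^2/(1-p'^2)$. Only the steps with $c_t=c$ distinguish the two instances, and their expected number is $T/q$. So the relative entropy between the two trajectory laws is at most
\[
\frac Tq\cdot H\Big(\frac{2\epsilon}k\Big)^2=\frac14 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

The event $\{o_t=\text{free},\,c_t=c\}$ has probability $1/(2q)$ and is independent of the earlier history and of $y_t$. Hence the $(t,c,j)$ probabilities in \eqref{eq:lb} under $s$ and under $s'$ sum to at least $1/(4q)$. For uniformly random $s$, each probability thus averages at least $1/(8q)$. So some $s$ satisfies
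\[
\E[R_T]\ge\frac{H\epsilon T}{16}=\frac1{64}\sqrt{k\cdot qk\cdot HT}.
\]
Finally, $k\ge\frac12\min\{d,\log_2|\cA|\}$, $qk\ge d/4$ and $64\sqrt8<200$. \qed

\end{document}
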